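# Testing Regression Models with Predetermined Regressors: Exact Minimax Rates and the Cost of Ignoring Time Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well a regression model can be tested when the regressors respond to past outcomes through an unknown rule. Their conditional densities are bounded above and below, but no stationarity or mixing is assumed. For alternatives of smoothness $s$ in dimension $d$, the best separation rate of a test that is symmetric in the observations is exactly $(n\log n)^{-s/(2s+d)}$. The usual kernel tests therefore lose their entire polynomial advantage over estimation. Tests that use the time order recover the independent-data rate $n^{-2s/(4s+d)}$ if and only if $s\ge d/2$. Below this threshold the exact rate is $(n^{1+2s/d}\log n)^{-s/(4s+d)}$. We also construct a sequential kernel Fisher discriminant statistic that attains the independent-data minimax rate for every bounded kernel.

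**Keywords:** Specification Tests, Predetermined Regressors, RKHS, KFDA, Minimax Rates

**JEL Classification:** C12, C14, C22

## 1. Introduction

Specification tests for regression models are mostly designed for independent observations. In many applications, however, the regressors react to earlier outcomes. Prices follow sales, and adaptive experiments revisit promising treatments. The regressors are then only *predetermined*: the error has mean zero given the current regressor and the past, but it may affect all future regressors.

For independent data there are two classical approaches, the integrated conditional moment tests of Bierens (1982) and the local smoothing tests of Härdle & Mammen (1993) and Zheng (1996). Li & Song (n.d.) connect them through kernel Fisher discriminant analysis (KFDA), whose regularization parameter decides how many frequencies receive full weight. Minimax theory measures the benefit of such weighting. A departure of smoothness $s\ge d/4$ can be detected at distance $n^{-2s/(4s+d)}$ (Guerre & Lavergne, 2002), far below the error $n^{-s/(2s+d)}$ with which it can be estimated (Stone, 1982). Sang et al. (2026) obtain corresponding rates for spectrally regularized kernel tests.

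Extensions to time series restrict the dynamics of the regressors, through ergodicity (Koul & Stute, 1999), mixing (Guay & Guerre, 2006) or near integration (Wang & Phillips, 2012). We ask what can be detected when the dynamics are unknown and only the conditional densities are bounded. The answer has three parts.

**Symmetric tests lose their advantage.** A test that ignores the order of the observations cannot improve on the rate $(n\log n)^{-s/(2s+d)}$, and this rate is attained. One round of feedback is enough to cause the loss, even if it changes the design density by an arbitrarily small fixed percentage.

**Time order restores it for every bounded kernel.** A sequential KFDA statistic attains the independent-data minimax rate over the unit ball of any reproducing kernel Hilbert space (RKHS) with a bounded kernel. It does not estimate the feedback rule, and it needs no condition on eigenvalues or eigenfunctions.

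**An exact threshold at $s=d/2$.** Over Hölder classes, feedback leaves the minimax rate unchanged when $s\ge d/2$. For rougher functions it slows every test polynomially. We find the exact rate, including its logarithmic factor.

Section 2 introduces the model and Section 3 the statistics. Section 4 states the results, Section 5 relates them to earlier work, and Section 6 concludes. All proofs are in the appendices.

## 2. Regression with Predetermined Regressors

### 2.1. The Model

We observe $(X_t,Y_t)$, $t=1,\dots,n$, adapted to a filtration $(\mathcal F_t)$, with
$$Y_t=m(X_t)+\varepsilon_t .$$
Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $X_t$. Weights $w_t$ are called *predictable* if $w_t$ is $\mathcal G_t$-measurable. Fix $\sigma>0$, $c\in(0,1)$ and a known probability measure $\nu$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$.

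> **Assumption 1**: $\mathbb E(\varepsilon_t\mid\mathcal G_t)=0$ and $\mathbb E(\exp(\varepsilon_t^2/\sigma^2)\mid\mathcal G_t)\le2$.

> **Assumption 2**: Given $\mathcal F_{t-1}$, the regressor $X_t$ has a density $p_t$ with respect to $\nu$, and $c\le p_t\le1/c$.

Assumption 1 implies $\mathbb E(\varepsilon_t^2\mid\mathcal G_t)\le\sigma^2$ and allows heteroskedasticity of unknown form. The densities $p_t$ are not observed. They may depend on the whole past, on latent variables and on $m$, as they do when the regressors are chosen by agents who know their environment.

### 2.2. Mean Element and Covariance Operator

Let $k$ be a measurable kernel with $k(x,x)\le1$ and separable RKHS $\mathcal H$. For $f\in L^2(\nu)$ put
$$\mu_f=\int f(x)k(x,\cdot)\,\nu(dx),\qquad \Sigma=\int k(x,\cdot)\otimes k(x,\cdot)\,\nu(dx),$$
so that $\langle\mu_f,u\rangle_{\mathcal H}=\langle f,u\rangle$ for $u\in\mathcal H$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $\Sigma$, with eigenfunctions $e_j\in\mathcal H$ normalized in $L^2(\nu)$. The population Fisher discriminant ratio is
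$$\|(\Sigma+\gamma I)^{-1/2}\mu_f\|_{\mathcal H}^2=\sum_j\frac{\lambda_j}{\lambda_j+\gamma}\langle f,e_j\rangle^2 .$$
More generally, for square-summable weights $b_j\in[0,1]$ define
$$Bf=\sum_jb_j\langle f,e_j\rangle e_j,\qquad \Delta(f)=\langle f,Bf\rangle,\qquad d_2=\Big(\sum_jb_j^2\Big)^{1/2}.$$
KFDA corresponds to $b_j=\lambda_j/(\lambda_j+\gamma)$. Unlike Li & Song (n.d.), we form $\Sigma$ under $\nu$ and do not weight it by squared residuals.

### 2.3. Minimax Rates

The null hypothesis is $H_0:m\in\{\mathcal M_\theta:\theta\in\Theta\}$. The alternative $H_1(\rho)$ is that $m$ lies in a given smoothness class and $\inf_\theta\|m-\mathcal M_\theta\|\ge\rho$. For a test $\phi$ with values in $[0,1]$, let
$$R_n(\phi,\rho)=\sup_{H_0}\mathbb E\phi+\sup_{H_1(\rho)}\mathbb E(1-\phi),$$
where the suprema run over all processes satisfying Assumptions 1 and 2. We call $\rho_n$ the *minimax rate* of a class of tests if, for every $\alpha\in(0,1)$, there is $K<\infty$ such that for all large $n$
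$$\inf_\phi R_n(\phi,K\rho_n)\le\alpha\qquad\text{and}\qquad\inf_\phi R_n(\phi,\rho_n/K)\ge1-\alpha .$$
A test is *symmetric* if its value does not change when the pairs $(X_t,Y_t)$ are permuted.

For $s>0$ let $\ell=\lceil s\rceil-1$. The Hölder ball $C^s(L)$ consists of the functions on $[0,1]^d$ whose derivatives up to order $\ell$ are bounded by $L$, with those of order $\ell$ being $(s-\ell)$-Hölder with constant $L$. Our results for these classes use one more assumption.

> **Assumption 3**: $\nu$ is Lebesgue measure on $[0,1]^d$ and $m\in C^s(L)$. The set $\Theta\subset\mathbb R^p$ is nonempty and bounded, $\mathcal M_\theta\in C^s(L/2)$, and $\theta\mapsto\mathcal M_\theta$ is Lipschitz in the supremum norm.

## 3. The Sequential KFDA Test Statistic

### 3.1. How Feedback Hides a Deviation

We begin with an informal calculation. Suppose the deviation equals a small constant $\varrho$ on a cell with about $N$ observations. A kernel statistic squares the sum of the residuals in the cell, which gives a signal of $N^2\varrho^2$. Under feedback the number of observations in the cell can be correlated with their errors, so the cross term can have mean of order $-|\varrho|N^{3/2}$. This overwhelms the signal when $N\varrho^2$ is small, which is the regime in which testing beats estimation.

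The remedy is to weight the observations so that the weighted design is nearly deterministic. The weights must be predictable, so that the errors remain centered. They therefore depend on the time order.

### 3.2. Structure of the Statistic

Fix $\theta$ and write $U_t=Y_t-\mathcal M_\theta(X_t)$ and $f=f_\theta=m-\mathcal M_\theta$. Given $\mathcal F_{t-1}$-measurable *targets* $g_t\in L^2(\nu)$, define *balancing weights* by $r_0=0$ and
$$u_t=r_{t-1}+\mu_{g_t},\qquad w_t=\tfrac12u_t(X_t),\qquad r_t=u_t-w_tk(X_t,\cdot).\tag{1}$$
The element $r_t\in\mathcal H$ is the gap between the accumulated targets and the weighted design.

We use (1) twice. First, run it with a constant target $g$ and put $Z_t(g)=\sum_{i\le t}w_iU_i$. On each sample path, $Z_t$ is a bounded linear functional of $g$. Second, run it with the targets
$$g_t=\sum_jb_jZ_{t-1}(e_j)\,e_j,\tag{2}$$
and call the resulting weights $v_t$. The sequential KFDA statistic is
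$$\hat T_n=\binom n2^{-1}\sum_{t=1}^nv_tU_t .\tag{3}$$

### 3.3. Computation of the Statistic

Let $\boldsymbol A$ be $2I$ plus the strictly lower triangular part of the Gram matrix $(k(X_t,X_i))_{t,i}$. Let $\boldsymbol N=\operatorname{diag}(1,\dots,n)$ and $\widetilde{\boldsymbol K}_{it}=\langle Bk(X_i,\cdot),k(X_t,\cdot)\rangle$. Recursion (1) is the triangular system $(\boldsymbol Aw)_t=\sum_{i\le t}\mu_{g_i}(X_t)$. Solving it twice gives
$$\hat T_n=\binom n2^{-1}\boldsymbol U^\top\boldsymbol A^{-1}\boldsymbol C\,\boldsymbol U,\qquad \boldsymbol C_{ti}=(t-i)_+\,(\boldsymbol A^{-1}\boldsymbol N\widetilde{\boldsymbol K})_{it}.$$

### 3.4. Statistics for Hölder Classes

Given a rate $\rho_n$, partition $[0,1]^d$ into $D$ dyadic cubes of side $h$, where $h^s\asymp\rho_n$. Let $\{\varphi_j\}$ be an orthonormal basis of the piecewise polynomials of degree at most $\ell$, with each $\varphi_j$ supported on one cube $Q_j$. Lemma 2 constructs predictable weights $w_{j,t}$ for which $\sum_tw_{j,t}f(X_t)$ is close to $\langle\varphi_j,f\rangle$. For $s\ge d/2$ we use
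$$\hat T^{\rm quad}_n(\theta)=\sum_j\Big\{\Big(\sum_tw_{j,t}U_t\Big)^2-\sum_tw_{j,t}^2U_t^2\Big\}.\tag{4}$$
The other cases use statistics of the form
$$\hat T^{\rm prod}_n(\theta)=\sum_{a\in\mathcal A}\Big\{\prod_t(1+v_{a,t}U_t)-1\Big\}.\tag{5}$$
For $s<d/2$ the weights are $v_{(j,\pm),t}=\pm\lambda w_{j,t}$, with a scale $\lambda$ given in the proof. The optimal symmetric test uses $v_{(Q,\pm),t}=\pm\lambda\mathbf 1\{X_t\in Q\}$, where $Q$ runs over the cubes.

### 3.5. Dealing with the Estimation Effects

Under Assumption 3 there is a set $\Theta_n\subset\Theta$ with $O(n^p)$ points that approximates every $\mathcal M_\theta$ within $1/n$ in the supremum norm. We reject when the minimum of (4) or (5) over $\Theta_n$ is large. The parameter need not be identified.

## 4. Asymptotic Results

### 4.1. Bounded Kernels

**Theorem 1** (Accuracy of Sequential KFDA). Let Assumptions 1 and 2 hold, let $f\in\mathcal H$, and put $\Lambda=2(\sigma^2+\|f\|_{\mathcal H}^2)/c$. For every $n\ge2$,
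$$\mathbb E\big(\hat T_n-\Delta(f)\big)^2\le24\Big(\frac{\Lambda\,\Delta(f)}n+\frac{\Lambda^2d_2^2}{n^2}\Big).$$

*Proof*: See Section A.1. □

*Remark.* Besides $\mathbb E(\varepsilon_t\mid\mathcal G_t)=0$, the proof uses only $p_t\ge c$ and $\mathbb E(\varepsilon_t^2\mid\mathcal G_t)\le\sigma^2$. For a simple null, rejecting when $\hat T_n>10\sigma^2d_2/(cn\sqrt\alpha)$ has level $\alpha$ at every sample size. With the KFDA weights and fixed $\gamma$, this test is consistent against $f=a_nf_1$ whenever $f_1\in\mathcal H$, $\|f_1\|>0$ and $\sqrt n\,a_n\to\infty$.

**Theorem 2** (Feedback Does Not Change the Rate in an RKHS). Suppose $\Sigma\ne0$, and let $J_n=\max\{J:\lambda_J\ge\sqrt J/n\}$. For testing $m=0$ within the class $\|m\|_{\mathcal H}\le1$, the minimax rate of all tests is
$$\rho_n=J_n^{1/4}n^{-1/2}.$$
The rate is the same if the observations are known to be i.i.d. with $X_t\sim\nu$. It is attained by (3) with $b_j=\mathbf 1\{j\le J_n\}$, and $K$ depends only on $\alpha$, $c$ and $\sigma$.

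*Proof*: See Section A.2. □

### 4.2. Hölder Classes

**Theorem 3** (Exact Minimax Rate). Under Assumptions 1–3, the minimax rate of all tests is
$$\rho_n=\begin{cases}n^{-2s/(4s+d)},&s\ge d/2,\\[2pt] \big(n^{1+2s/d}\log n\big)^{-s/(4s+d)},&0<s<d/2.\end{cases}$$

*Proof*: See Sections A.3 and A.4. □

**Theorem 4** (Exact Minimax Rate of Symmetric Tests). Under Assumptions 1–3, for every $s>0$ the minimax rate of symmetric tests is
$$\rho_n=(n\log n)^{-s/(2s+d)}.$$
Moreover, there is $K<\infty$ such that, uniformly over symmetric tests,
$$\inf_{H_1(\rho_n/K)}\mathbb E\phi\ \le\ \sup_{H_0,\ \text{i.i.d.}}\mathbb E\phi+o(1).\tag{6}$$
This holds even if the infimum is restricted to designs whose density changes only once.

*Proof*: See Sections A.5 and A.6. □

*Remark.* For every $s$ and $d$, the rate in Theorem 3 is polynomially faster than the rate in Theorem 4. For Lipschitz functions of three regressors, the exponent of $1/n$ is $2/7$ with independent data. Under feedback it is $5/21$, and for symmetric tests under feedback it is $1/5$.

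## 5. Discussion

### 5.1. Existing Specification Tests

With an estimator such as least squares, the tests of Bierens (1982), Härdle & Mammen (1993), Zheng (1996) and Li & Song (n.d.) are symmetric. Symmetry is preserved by the multiplier bootstrap, by random sample splitting, and by any symmetric data-driven choice of the kernel or of $\gamma$. If such a test controls its size over i.i.d. designs satisfying Assumption 2, then (6) limits its power under feedback. No choice of tuning parameters avoids this.

### 5.2. Inference under Feedback

Mikusheva & Sølvsten (2023) show that feedback can make least squares inconsistent when there are many regressors. Delattre & Gaïffas (2011) study nonparametric estimation with martingale errors. Zenati et al. (2025) construct kernel tests for adaptive experiments from doubly robust scores, which involve the assignment policy. We are not aware of earlier separation rates for an unknown rule under Assumption 2, or of a lower bound for the class of symmetric tests.

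### 5.3. Origins of the Methods

Predictable weights that remove the bias of an adaptive design are due to Deshpande et al. (2018), for linear models. Lemma 2 is a thresholded multiscale version of their recursion. Recursion (1) combines that idea with kernel balancing (Kallus, 2018), and its analysis resembles that of defensive forecasting (Vovk et al., 2005).

KFDA testing goes back to Harchaoui et al. (2007). Learning a witness function from past data, as in (2), is familiar from testing by betting (Shekhar & Ramdas, 2024). Statistic (5) is a form of average likelihood ratio (Chan & Walther, 2013).

Lemma 4(b) is the classical argument of Ingster (see Ingster & Suslina, 2003). Section A.4 builds a small history-dependent bias, in the spirit of Santha & Vazirani (1986), out of a fixed regression function and an adaptive design. Section A.6 matches about $\log n$ terms of an expansion, as Lepski et al. (1999) do in functional estimation. Here the matching is achieved by the sampling rule instead of the prior.

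## 6. Conclusion

With predetermined regressors, the order of the observations carries information that an optimal specification test must use. Using it recovers the independent-data rate for every bounded kernel and for Hölder smoothness $s\ge d/2$. Below that threshold, feedback has a cost that no test can avoid.

The results concern rates. The tests use the constants in the assumptions, and their critical values are conservative. Sharp constants, adaptation to unknown $s$ and finite-sample performance are not studied here.

## References

Bierens, H. J. (1982). Consistent model specification tests. *Journal of Econometrics*, 20, 105–134.

Chan, H. P., & Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statistica Sinica*, 23, 409–428.

Delattre, S., & Gaïffas, S. (2011). Nonparametric regression with martingale increment errors. *Stochastic Processes and their Applications*, 121, 2899–2924.

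Deshpande, Y., Mackey, L., Syrgkanis, V., & Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*. arXiv:1712.06695.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3, 100–118.

Guay, A., & Guerre, E. (2006). A data-driven nonparametric specification test for dynamic regression models. *Econometric Theory*, 22, 543–586.

Guerre, E., & Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, 18, 1139–1171.

Hall, P., & Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Harchaoui, Z., Bach, F., & Moulines, E. (2007). Testing for homogeneity with kernel Fisher discriminant analysis. *NeurIPS*, 20.

Härdle, W., & Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. *Annals of Statistics*, 21, 1926–1947.

Ingster, Yu. I., & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

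Kallus, N. (2018). Balanced policy evaluation and learning. *NeurIPS*, 31. arXiv:1705.07384.

Koul, H. L., & Stute, W. (1999). Nonparametric model checks for time series. *Annals of Statistics*, 27, 204–236.

Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Li, Y., & Song, X. (n.d.). Testing regression models with kernel Fisher discriminant analysis. Working paper.

Mikusheva, A., & Sølvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Sang, S., Lin, S.-B., & Zhu, X. (2026). Spectral regularization for regression specification testing. arXiv:2611.41238.

Santha, M., & Vazirani, U. V. (1986). Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33, 75–87.

Shekhar, S., & Ramdas, A. (2024). Nonparametric two-sample testing by betting. *IEEE Transactions on Information Theory*, 70, 1178–1203.

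Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040–1053.

Vovk, V., Takemura, A., & Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Wang, Q., & Phillips, P. C. B. (2012). A specification test for nonlinear nonstationary models. *Annals of Statistics*, 40, 727–758.

Zenati, H., Bozkurt, B., & Gretton, A. (2025). Kernel treatment effects with adaptively collected data. arXiv:2510.10245.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *Journal of Econometrics*, 75, 263–289.

## Appendix A. Proofs

Constants $C$ do not depend on $n$, on $K$ or on the data-generating process. A quantity is *polynomially small* if it is $O(n^{-a})$ for some fixed $a>0$. It is *negligible* if it is $O(n^{-a})$ for every $a$.

### A.1 Proof of Theorem 1

Write $\Delta=\Delta(f)$ and $M=\binom n2$, and note that $\|Bf\|^2\le\Delta$. Lemma 1 with a constant target gives
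$$\mathbb E\big(Z_t(g)-t\langle g,f\rangle\big)^2\le\Lambda t\|g\|^2.\tag{7}$$
Taking $g=e_j$ and summing over $j$, we see that the targets (2) satisfy
$$\mathbb E\|g_t\|^2\le2(t-1)^2\Delta+2\Lambda(t-1)d_2^2 .$$
By linearity, $\langle g_t,f\rangle=Z_{t-1}(Bf)$. Hence $M(\hat T_n-\Delta)=A_1+A_2$, where
$$A_1=\sum_tv_tU_t-\sum_t\langle g_t,f\rangle,\qquad A_2=\sum_t\big\{Z_{t-1}(Bf)-(t-1)\Delta\big\}.$$
Lemma 1 gives $\mathbb EA_1^2\le2\Lambda nM\Delta+2\Lambda^2Md_2^2$. The Cauchy–Schwarz inequality and (7) with $g=Bf$ give $\mathbb EA_2^2\le\Lambda nM\Delta$. Thus
$$\mathbb E(\hat T_n-\Delta)^2\le(6\Lambda n\Delta+4\Lambda^2d_2^2)/M,$$
and $M\ge n^2/4$. □

### A.2 Proof of Theorem 2

Write $J=J_n$, and set $\lambda_{J+1}=0$ if $\Sigma$ has rank $J$. Then $\lambda_J\ge\rho_n^2\ge1/n$ and $\lambda_{J+1}\le\sqrt2\rho_n^2$. For $\|m\|_{\mathcal H}\le1$ we have $\Delta(m)\ge\|m\|^2-\lambda_{J+1}$. Theorem 1 bounds the mean squared error of $\hat T_n$ by $C(\Delta(m)\rho_n^2+\rho_n^4)$. By Chebyshev's inequality, rejecting when $\hat T_n>K^2\rho_n^2/4$ has risk at most $C/K^2$ at separation $K\rho_n$, for $K\ge2$.

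For the lower bound, use the binary model of Section B.3 with $\mathcal M_{\theta_0}=0$ and
$$F_\omega=a_0\rho_nJ^{-1/2}\sum_{j\le J}\omega_je_j .$$
Then $\|F_\omega\|_\infty\le\|F_\omega\|_{\mathcal H}\le a_0$ and $\|F_\omega\|=a_0\rho_n$. By Lemma 4(b), the $\chi^2$ divergence in the i.i.d. model is at most $\exp(a_0^4/2)-1$. This tends to zero with $a_0$. □

### A.3 Proof of the Upper Bound in Theorem 3

We use the reduction to $|\varepsilon_t|\le\log n$ from Section B.2. In both regimes $D\asymp\rho_n^{-d/s}$, and $1/D$ and $D/n$ are polynomially small. Let $f=f_\theta\in C^s(2L)$, $f_j=\langle f,\varphi_j\rangle$ and $\bar f=\sum_jf_j\varphi_j$. Taylor's theorem and the equivalence of norms on polynomials give
$$\|f-\bar f\|_\infty\le C\rho_n,\qquad\sum_j\sup_{Q_j}f^2\le CD(\|f\|^2+\rho_n^2).\tag{8}$$
Put $\beta_j=\sum_tw_{j,t}f(X_t)-f_j$. On the event of Lemma 2(b), we have $|\beta_j|\le CD^{-1/2}n^{-s/d}$ for all $j$ and $\theta$.

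*The case $s\ge d/2$.* Here $\rho_n^2\asymp\sqrt D/n$ and $\sum_j\beta_j^2\le C/n$. With $\xi_j=\sum_tw_{j,t}\varepsilon_t$,
$$\begin{aligned}\hat T_n^{\rm quad}(\theta)={}&\sum_j(f_j+\beta_j)^2+2\sum_jf_j\xi_j+2\sum_j\beta_j\xi_j+W\\&-\sum_{j,t}w_{j,t}^2\big\{f(X_t)^2+2f(X_t)\varepsilon_t\big\},\end{aligned}$$
where $W=2\sum_t\varepsilon_t\sum_jw_{j,t}\sum_{i<t}w_{j,i}\varepsilon_i$.

Neither $W$ nor $\xi_j$ depends on $\theta$, and at most $C$ weights are nonzero at each time. Lemma 2(a) and Doob's inequality therefore give $\mathbb EW^2\le CD/n^2$ and $\mathbb E\sum_j\xi_j^2\le CD/n$. So $W$ and $\sup_\theta|\sum_j\beta_j\xi_j|$ are $O_p(\rho_n^2)$.

Azuma's inequality and Lemma 2(a) show that, outside an event of negligible probability, for all $\theta\in\Theta_n$,
$$\Big|\sum_jf_j\xi_j\Big|\le\frac{(\log n)^2\|f\|}{\sqrt n}=o(\rho_n)\|f\|,\qquad\Big|\sum_{j,t}w_{j,t}^2f(X_t)\varepsilon_t\Big|\le\frac{(\log n)^4D}{n^{3/2}}=o(\rho_n^2).$$
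By (8), $\sum_{j,t}w_{j,t}^2f(X_t)^2\le C(D/n)(\|f\|^2+\rho_n^2)$ and $\sum_jf_j^2=\|f\|^2+O(\rho_n^2)$. Hence, for some $C_\alpha$ and all large $n$, with probability at least $1-\alpha/2$,
$$\big|\hat T_n^{\rm quad}(\theta)-\|f_\theta\|^2\big|\le\tfrac12\|f_\theta\|^2+C_\alpha\rho_n^2\quad\text{for all }\theta\in\Theta_n .$$
Rejecting when $\min_{\Theta_n}\hat T_n^{\rm quad}>2C_\alpha\rho_n^2$ has risk at most $\alpha$ once $K^2>6C_\alpha$.

*The case $s<d/2$.* Apply Lemma 3 with a fixed $\xi\in(0,\frac12-\frac sd)$ and the weights $\pm\lambda w_{j,t}$, where $\lambda^2=\zeta n\log n/C_0$. Its conditions on the weights hold by Lemma 2(a). The definition of $\rho_n$ gives
$$\lambda^2\rho_n^2\asymp\lambda\sqrt D\,n^{-s/d},\qquad\lambda D^{-1/2}n^{-s/d}\to0.\tag{9}$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, on the event of Lemma 2(b) we have
$$\sum_t\log\big(1\pm\lambda w_{j,t}f(X_t)\big)\ge x_{j,\pm}:=\pm\lambda f_j-u_j,$$
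where $u_j=C\lambda D^{-1/2}n^{-s/d}+\log n\,\sup_{Q_j}f^2$. The function $\Gamma$ of Lemma 3 satisfies
$$\Gamma(x_{j,+})+\Gamma(x_{j,-})-2\ge\tfrac12(\lambda|f_j|-u_j)_+^2-2u_j\ge\tfrac14\lambda^2f_j^2-2u_j-\tfrac12u_j^2 .$$
By (8), (9) and the boundedness of $f$,
$$\sum_j(u_j+u_j^2)\le C\lambda^2\rho_n^2+CD(\log n)^2(\|f\|^2+\rho_n^2),$$
and $D(\log n)^2=o(\lambda^2)$. If $\|f\|\ge K\rho_n$, it follows for large $n$ that
$$\sum_{j,\pm}\big(\Gamma(x_{j,\pm})-1\big)\ge(K^2/8-C)\lambda^2\rho_n^2 .$$
For large $K$ and $n$, this exceeds $\sqrt D\,n^{1/2-s/d}$ by (9), and hence exceeds $3n^\xi|\mathcal A|^{1/2}$. Lemma 3 shows that the risk tends to zero. □

### A.4 Proof of the Lower Bound in Theorem 3

We use the binary model and the bump prior $F_\omega$ of Section B.3. For $s\ge d/2$, Lemma 4(b) bounds the $\chi^2$ divergence by $\exp(Ca_0^4)-1$, which proves the claim.

Now let $s<d/2$. We add to $F_\omega$ a much smaller function that varies at the scale of the sample spacing. The design then favors points at which this function cancels the posterior mean of $F_\omega$.

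*Step 1: the regression function.* Let $\psi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_{q\in\mathbb Z^d}\psi(\cdot-q)=1$. Let $J=\lceil(An)^{1/d}\rceil$ for a large constant $A$. Put $\psi_q(x)=\psi(Jx-q)$ for those $q\in\{0,\dots,J\}^d$ with $q_1\le J/4+1$. These functions sum to one on $\{x_1\le1/4\}$ and vanish outside $\mathcal R=\{x_1\le1/2\}$. The set $\mathcal N(x)=\{q:\psi_q(x)>0\}$ has at most $2^d$ elements.

With independent uniform signs $z_q$, independent of $\omega$, define
$$g=F_\omega+\epsilon\sum_qz_q\psi_q,\qquad\epsilon=a_1J^{-s}.$$
For small $a_0$ and $a_1$ we have $m\in C^s(L)$. Since $\epsilon=o(\rho_n)$, the separation (12) remains valid.

Given $X_t$, draw a latent label. It equals $q$ with probability $\psi_q(X_t)/2$, and equals $*$ with the remaining probability. Let $y_t$ have mean $2\epsilon z_q$ under label $q$, and mean $2F_\omega(X_t)$ under label $*$. Averaged over the label, its mean is $g(X_t)$. Let $\mathcal F_t$ be generated by the regressors, outcomes and labels up to time $t$.

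*Step 2: the design.* Fix a small $a>0$. We maintain numbers $H_q$, initially zero, that are functions of the history. At time $t$, Step 3 chooses an $\mathcal F_{t-1}$-measurable function $\chi_t:\mathcal R\to[-a,a]$. Put
$$p_t(x\mid z)=\exp\Big\{\sum_{q\in\mathcal N(x)}\big(\chi_t(x)-H_q\big)z_q\Big\}\quad\text{for }x\in\mathcal R .$$
Outside $\mathcal R$, let $p_t(\cdot\mid z)$ be the constant $2(1-\int_{\mathcal R}p_t)$. After observing $X_t$, reset $H_q$ to $\chi_t(X_t)$ for every $q\in\mathcal N(X_t)$. If the label is $q$, then also add $y_t\operatorname{artanh}(2\epsilon)$ to $H_q$.

An addition always follows a reset, so $|H_q|\le2a$ at all times when $n$ is large. For small $a$, all densities therefore lie in $[1-\delta,1+\delta]$. Each pair $(\omega,z)$ thus defines a process satisfying Assumptions 1 and 2.

*Step 3: the choice of $\chi_t$.* The likelihood is a function of $\omega$ times a function of $z$. Given $\mathcal F_{t-1}$ and $X_t=x\in\mathcal R$, the posterior mean of $F_\omega$ is
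$$\hat F_{t-1}=\varrho\sum_b\Psi_b\tanh S_{b,t-1},\qquad S_{b,t}=\sum_{i\le t,\ \text{label }*}y_i\operatorname{artanh}\big(2\varrho\Psi_b(X_i)\big).$$
The factors in $z$ telescope, so the posterior mass of $z$ is proportional to
$$\exp\Big\{\chi_t(x)\sum_{q\in\mathcal N(x)}z_q+\sum_{q\notin\mathcal N(x)}H_qz_q+V(z)\Big\},\qquad V(z)=\sum_{i<t,\ X_i\notin\mathcal R}\log p_i(X_i\mid z).$$
Flipping one $z_q$ changes each $p_i$ on a part of $\mathcal R$ of volume at most $2^dJ^{-d}$. It therefore changes $V$ by at most $CnJ^{-d}$, which is at most $a$ if $A$ is large.

Consequently, if $\chi_t(x)=a$, then each $z_q$ with $q\in\mathcal N(x)$ has posterior mean at least $\tanh(a/2)$, even conditionally on the other signs. If $\chi_t(x)=-a$, its posterior mean is at most $-\tanh(a/2)$. Suppose that
$$\|\hat F_{t-1}\|_\infty\le\epsilon\tanh(a/2).\tag{10}$$
Recall that $\sum_q\psi_q=1$ wherever $\hat F_{t-1}\neq0$. By the intermediate value theorem, some value $\chi_t(x)\in[-a,a]$ makes the posterior mean of $g(x)$ zero. Take the smallest such value. If (10) fails, take $\chi_t=0$.

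Outside $\mathcal R$ we have $g=0$. So under the mixture law $\bar{\mathbb P}$, whenever (10) holds, $y_t$ is a fair coin given $\mathcal F_{t-1}$ and $X_t$.

*Step 4: condition (10) holds throughout.* Given $(\omega,z)$, the increments of $S_{b,t}$ are bounded by $4\varrho$. Their conditional means and second moments are $O(\varrho^2h^d)$. Here $1/N$ is polynomially small and $N\varrho^2\to0$. By Freedman's inequality, with probability tending to one,
$$\max_{b,t}|S_{b,t}|\le C\varrho\sqrt{N\log n}.$$
The definition of $\rho_n$ gives $\rho_n^2\sqrt{N\log n}\asymp n^{-s/d}$. Thus $\max_t\|\hat F_t\|_\infty\le Ca_0^2n^{-s/d}$. Choosing $a_0$ small, after $a$, $A$ and $a_1$, yields (10) for all $t$.

*Step 5: the null law.* Define $\mathbb P_0$ recursively. Draw $X_t$ from its conditional law under $\bar{\mathbb P}$, then draw $y_t$ as a fair coin, and then draw the label from its conditional law under $\bar{\mathbb P}$. The design densities of $\mathbb P_0$ are averages of densities with values in $[1-\delta,1+\delta]$, so $\mathbb P_0$ belongs to $H_0$.

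The transition kernels of $\mathbb P_0$ and $\bar{\mathbb P}$ agree until (10) first fails. Their total variation distance therefore tends to zero. Together with (12), this gives $\inf_\phi R_n(\phi,a_0\rho_n/C)\ge1-o(1)$. □

### A.5 Proof of the Upper Bound in Theorem 4

Let $N=n/D$, so that $N\rho_n^2\log n\asymp1$. By Freedman's inequality, outside an event of negligible probability, every cube receives between $cN/2$ and $2N/c$ observations. Fix $\xi\in(0,\frac12)$ with $n^\xi=o(\sqrt D)$, and use the test of Lemma 3 with
$$v_{(Q,\pm),t}=\pm\lambda\mathbf 1\{X_t\in Q\},\qquad\lambda^2=\frac{c\,\zeta\log n}{2N}.$$
This test is symmetric. To analyze it, set the weights of each cube to zero after $\lfloor2N/c\rfloor$ visits. The conditions of Lemma 3 then hold, and the statistic changes only with negligible probability.

Let $f=f_\theta$ and $a_Q=\inf_Q|f|$. If $a_Q>0$, then $f$ has a constant sign on $Q$. For that sign,
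$$\sum_t\log\big(1+v_{(Q,\pm),t}f(X_t)\big)\ge x_{Q,\pm}:=c\lambda Na_Q/4 .$$
For all other indices put $x_a=-\infty$.

We claim that $\|f\|^2\le CD^{-1}\sum_Qa_Q^2+C\rho_n^2$. Group the cubes into dyadic blocks of side $2^{j_1}h$. On each block, $f$ is within $Ch^s$ of a polynomial $P$ of degree at most $\ell$. The gradient of $P$ is at most $C\sup|P|$ divided by the side of the block. So if the constant $j_1$ is large, $|P|\ge\frac12\sup|P|$ on a cube $Q$ whose closure contains a maximizer of $|P|$. The supremum of $|f|$ on the block is then at most $2a_Q+Ch^s$. Squaring and summing over blocks proves the claim.

If $\|f\|\ge K\rho_n$, it follows that
$$\sum_a\big(\Gamma(x_a)-1\big)\ge\frac{c^2\lambda^2N^2}{32}\sum_Qa_Q^2-2D\ge\Big(\frac{K^2}C-C\Big)D .$$
For large $K$ this exceeds $3n^\xi\sqrt{2D}$, and Lemma 3 completes the proof. □

### A.6 Proof of the Lower Bound in Theorem 4

Use the binary model with $g=F_\omega$ from Section B.3. Put $v=N\varrho^2$ and $J=\lceil2\log_2n\rceil$. Then $vJ\le Ca_0^2$, so $vJ$ can be made as small as we wish.

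*Step 1: a design with two batches.* The batch sizes $n_1,n_2$ are independent Poisson variables with mean $n$. The first batch has a uniform design. For each cube $Q_b$ we then draw a sign $\iota_b$, using only $\omega_b$, the first-batch data in $Q_b$ and independent randomness. The second batch has design density $1+\delta\sum_b\iota_b\chi_b$, where $\chi_b$ is $1$ on the left half of $Q_b$, $-1$ on the right half, and $0$ elsewhere.

Different cubes are independent, so we fix one and drop the index $b$. Let $\mu$ be $n$ times Lebesgue measure on the cube, multiplied by the uniform law on $y\in\{\pm1\}$. Put $\eta(x,y)=\varrho\Psi_b(x)y$. Let $\mathbb P_u$ and $\mathbb Q_{\iota,u}$ be the Poisson laws with intensities
$$(1+u\eta)\mu\qquad\text{and}\qquad(2+\delta\iota\chi+u\eta)\mu .$$
The first batch has law $\mathbb P_\omega$. Since $\chi\eta=\eta$, the second batch has intensity $\{1+\delta\iota\chi+(1+\delta\iota)\omega\eta\}\mu$.

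We need one identity. Take a Poisson process with finite intensity $\Pi$ and a bounded function $z$ with $\int z\,d\Pi=0$. Let $z_i$ be the values of $z$ at the points, and let $L(u)=\prod_i(1+uz_i)$. Then $\mathbb EL(u)L(u')=\exp(uu'\int z^2d\Pi)$, and hence
$$\mathbb E\,L^{(j)}(0)^2=j!\Big(\int z^2d\Pi\Big)^j.\tag{11}$$

*Step 2: the feedback rule.* For $\iota=\pm1$ define
$$q_\iota(u)=e^{-(2+\delta\iota)u}\Big\{\frac12+\frac{\sinh2u}{2\cosh\delta u}-\iota\,\frac{\cosh2u-\cosh\delta u}{2\sinh\delta u}\Big\}=\sum_{i\ge0}c_{\iota,i}u^i .$$
Direct addition gives $q_++q_-=1$. The expression in braces is $\frac12$ plus an odd function. The functions $q_\iota$ are analytic on a neighborhood of the closed unit disc, so $|c_{\iota,i}|\le C$. Also $c_{\iota,0}=\frac12$.

On the first batch, let $L(u)=d\mathbb P_{\omega+u}/d\mathbb P_\omega$. This has the product form above with $z=\eta/(1+\omega\eta)$, for which $|z|\le2\varrho$ and $\int z^2(1+\omega\eta)\,d\mu\le2v$. Define
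$$\pi_\iota=\sum_{i=0}^Jc_{\iota,i}\,\omega^iL^{(i)}(0),\qquad\text{so that}\quad\pi_++\pi_-=1 .$$
Let $\beta=C_1\sqrt{vJ}$, and let $E$ be the event that $|\sum_iz_i|\le\beta$ and $J\sum_iz_i^2\le\beta^2$. Bernstein's inequality, applied to $\sum_iz_i$ and to the number of points, gives $\mathbb P(E^c)\le n^{-2}$ when $C_1$ is large.

For complex $u$ we have $|1+uz|^2\le\exp(2z\operatorname{Re}u+|u|^2z^2)$. So on $E$, for $1\le i\le J$, the bound $|L(u)|\le e^{3i/2}$ holds on the circle $|u|=i/\beta$. Cauchy's estimate gives $|L^{(i)}(0)|\le(5\beta)^i$. For small $a_0$ it follows that $\pi_\pm\in[0,1]$ on $E$.

We draw $\iota$ with probabilities $\pi_\pm$ on $E$, and uniformly otherwise. By (11), $\mathbb E\pi_\iota^2\le C$. Hence using $\pi_\pm$ as signed weights everywhere changes the expectation of any function bounded by one by at most $C\,\mathbb P(E^c)^{1/2}\le C/n$.

*Step 3: the pooled data.* Let $\varphi$ be a function of the pooled, unordered data in the cube, with $|\varphi|\le1$. Fix $\iota$ and put $\Phi(u)=\int\varphi\,d\mathbb Q_{\iota,u}$. The density of $\mathbb Q_{\iota,u}$ with respect to $\mathbb Q_{\iota,0}$ has the product form with $z=\eta/(2+\delta\iota)$. So $\Phi$ extends to an entire function, and (11) gives $|\Phi^{(j)}(0)|\le\sqrt{j!}\,v^{j/2}$.

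Let $\mathbb E_{\omega,\iota}$ denote expectation with both signs held fixed. Poisson intensities add under superposition, so
$$\mathbb E_{\omega,\iota}[L(u)\varphi]=\Phi\big(u+(2+\delta\iota)\omega\big).$$
We may differentiate under the expectation, because the number of points has exponential moments. This gives
$$\mathbb E_{\omega,\iota}[\pi_\iota\varphi]=\sum_{j\ge0}\gamma_j\,\omega^j\Phi^{(j)}(0),\qquad\gamma_j=\sum_{i\le\min(j,J)}c_{\iota,i}\frac{(2+\delta\iota)^{j-i}}{(j-i)!}.$$
For $j\le J$, the number $\gamma_j$ is the $j$th Taylor coefficient of $e^{(2+\delta\iota)u}q_\iota(u)$. Thus $\gamma_0=\frac12$, and $\gamma_j=0$ for even $j$ with $2\le j\le J$. Averaging over $\omega$ removes all odd $j$.

Since $j!\le2^ji!\,(j-i)!$, the terms with $j>J$ contribute at most
$$C(J+1)\sum_{j>J}(18vJ)^{j/2}\le C(J+1)2^{-J}\le C/n,$$
provided $18vJ\le\frac14$. Summing over $\iota$, we find that the pooled data in the cube are within $C/n$ in total variation of $\frac12(\mathbb Q_{+,0}+\mathbb Q_{-,0})$.

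Over all cubes, the distance is at most $CD/n\to0$. The approximating law is a mixture of Poisson samples from i.i.d. null models, with design densities $1+\frac\delta2\sum_b\iota_b\chi_b$.

*Step 4: fixed sample size.* With probability tending to one, $n_1+n_2\ge n$. Keep a uniformly random set of $n$ observations, in their time order. Given $\omega$, $n_1$, $n_2$ and the retained indices, this sample satisfies Assumptions 1 and 2, and its design density changes at most once. By (12), it belongs to $H_1(a_0\rho_n/C)$ with prior probability tending to one.

A symmetric test applied to this sample is a randomized function of the pooled data. Under the approximating law, the retained observations in random order are a mixture of i.i.d. null samples of size $n$. This proves (6), and with it the lower bound. □

## Appendix B. Some Useful Lemmas

### B.1 Results on Balancing Weights

**Lemma 1.** Under the conditions of Theorem 1, let the targets in (1) satisfy $\mathbb E\|g_i\|^2<\infty$. Then
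$$\mathbb E\Big(\sum_{i\le t}w_iU_i-\sum_{i\le t}\langle g_i,f\rangle\Big)^2\le\Lambda\sum_{i\le t}\mathbb E\|g_i\|^2 .$$

*Proof*: From (1) and $k(x,x)\le1$,
$$\|u_t\|_{\mathcal H}^2\le\|r_{t-1}\|_{\mathcal H}^2+2\langle u_t,g_t\rangle,\qquad\|r_t\|_{\mathcal H}^2+w_t^2\le\|u_t\|_{\mathcal H}^2-\tfrac12u_t(X_t)^2 .$$
The function $u_t$ is $\mathcal F_{t-1}$-measurable, so $\mathbb E(u_t(X_t)^2\mid\mathcal F_{t-1})\ge c\|u_t\|^2$. Also $2\langle u_t,g_t\rangle-\frac c2\|u_t\|^2\le\frac2c\|g_t\|^2$. Summing over time gives
$$\mathbb E\|r_t\|_{\mathcal H}^2+\mathbb E\sum_{i\le t}w_i^2\le\frac2c\sum_{i\le t}\mathbb E\|g_i\|^2 .$$
The difference in the lemma equals $\sum_{i\le t}w_i\varepsilon_i-\langle r_t,f\rangle_{\mathcal H}$. Its $L^2$ norm is at most
$$\sigma\Big(\mathbb E\sum_{i\le t}w_i^2\Big)^{1/2}+\|f\|_{\mathcal H}\big(\mathbb E\|r_t\|_{\mathcal H}^2\big)^{1/2}.$$
The Cauchy–Schwarz inequality completes the proof. □

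**Lemma 2.** Let Assumption 2 hold with Lebesgue measure on $[0,1]^d$, and let $D/n$ be polynomially small. For large $n$ there are weights $w_{j,t}$, depending only on $X_1,\dots,X_t$ and vanishing unless $X_t\in Q_j$, with the following properties.

(a) Surely, $\sum_tw_{j,t}^2\le C_0/n$ and $|w_{j,t}|\le C\sqrt D(\log n)^2/n$.

(b) Outside an event of negligible probability, for all $j$ and all $f\in C^s(2L)$,
$$\Big|\sum_tw_{j,t}f(X_t)-\langle\varphi_j,f\rangle\Big|\le CD^{-1/2}n^{-s/d}.$$

*Proof*: *Construction.* For a cube $Q$, let $\|\cdot\|_Q$ be the $L^2(Q)$ norm, and let $k_Q$ be the reproducing kernel of the polynomials of degree at most $\ell$ in $L^2(Q)$. There is $\kappa\ge1$ with $k_Q(x,x)\le\kappa/|Q|$. Equivalently, $\sup_QP^2\le\kappa\|P\|_Q^2/|Q|$ for these polynomials.

Let $V_0\in[A/n,2^dA/n)$ be the volume of a dyadic cube, where $A$ is a large constant. Level $i$ is the dyadic partition into cubes of volume $V_i=2^{id}V_0$. Let $I$ be the least integer with $2^{Id}\ge(\log n)^2$. Split the sample into consecutive phases $i=0,\dots,I$ of lengths $n_i=\lfloor n/(2(i+1)^2)\rfloor$, and give any remaining observations weight zero.

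Fix $j$ and start from $r=\varphi_j$. At the start of phase $i$, project $r$ onto the piecewise polynomials of level $i$. When $X_t$ falls in the level-$i$ cube $Q$, put
$$w_t=\frac{V_i}\kappa\,r(X_t)\,\mathbf 1\Big\{r(X_t)^2\ge\frac{\|r\|_Q^2}{2V_i}\Big\},\qquad r\leftarrow r-w_tk_Q(X_t,\cdot).$$
Let $r_0=\varphi_j$, and let $r_{i+1}$ be the value of $r$ at the end of phase $i$. All these functions are supported in $Q_j$.

*Deterministic bounds.* A step decreases $\|r\|^2$ by $\delta_t=2w_tr(X_t)-w_t^2k_Q(X_t,X_t)$. This lies between $w_tr(X_t)$ and $2w_tr(X_t)$. In particular, $w_t^2\le V_i\delta_t$.

No earlier operation has increased the norm of $r$ on a cube of the current level. Thus $\|r\|_Q\le\|\varphi_j\|_Q$, and so $r^2\le\kappa^2D$. This gives the bound on $|w_t|$ in (a). It also gives $\delta_t\le b:=2\kappa V_ID$, which is polynomially small.

Each nonzero step in $Q$ multiplies $\|r\|_Q^2$ by at most $1-1/(2\kappa)$, and $|w_t|\le\sqrt{V_i}\|r\|_Q$. Summing a geometric series in each cube and applying the Cauchy–Schwarz inequality gives
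$$\sum_{t\in\text{phase }i}|w_t|\le CD^{-1/2}\|r_i\| .$$

*Decay of the residual.* Points below the threshold carry at most half of $\|r\|_Q^2$. By Assumption 2,
$$\mathbb E(\delta_t\mid\mathcal F_{t-1})\ge\frac{cV_i}{2\kappa}\|r\|^2 .$$
Put $\tau_i=2^{-(2s+d+2)i}$. Suppose that $i<I$, $\|r_i\|^2\le\tau_i$ and $\|r_{i+1}\|^2>\tau_{i+1}$. Then the decrements in phase $i$ sum to at most $\tau_i$. Since $V_in_i\ge A/9$, their conditional means sum to at least $4\tau_i$ when $A$ is large.

The process $\exp\{b^{-1}\sum_t(\frac12\mathbb E(\delta_t\mid\mathcal F_{t-1})-\delta_t)\}$ is a supermartingale, because $e^{-x}\le1-x/2$ on $[0,1]$. So the event just described has probability at most $e^{-\tau_i/b}$. This is negligible, as $\tau_i\ge(\log n)^{-C}$. In the last phase, $\mathbb E\|r_{I+1}\|^2\le\exp(-cV_In_I/(2\kappa))$, which is also negligible.

Hence, outside an event of negligible probability and for all $j$,
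$$\|r_i\|^2\le\tau_i\ \text{ for }i\le I,\qquad\|r_{I+1}\|\le n^{-1-s/d}.$$
On this event $\sum_tw_t^2\le\sum_iV_i\tau_i\le2V_0$. We set all weights to zero from the first time this bound would be exceeded. Then (a) holds surely, with $C_0=2^{d+1}A$.

*Approximation error.* Let $f^{(i)}$ be the projection of $f$ at level $i$, so that $\|f-f^{(i)}\|_\infty\le CV_i^{s/d}$. By the reproducing property, the sum of $w_tf^{(i)}(X_t)$ over phase $i$ equals $\langle r_i,f^{(i)}\rangle-\langle r_{i+1},f\rangle$. Therefore
$$\sum_{t\in\text{phase }i}w_tf(X_t)-\langle r_i-r_{i+1},f\rangle=\sum_{t\in\text{phase }i}w_t(f-f^{(i)})(X_t)-\langle r_i,f-f^{(i)}\rangle .$$
The right side is at most $CV_i^{s/d}D^{-1/2}\|r_i\|\le C2^{-i}D^{-1/2}n^{-s/d}$ in absolute value. Summing over $i$ and bounding $\langle r_{I+1},f\rangle$ proves (b). □

### B.2 Results on Martingales

We use three standard inequalities for a martingale $M$ with $M_0=0$ and predictable variation $\langle M\rangle$.

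- *Freedman (1975).* If the increments are bounded by $b$ and $\langle M\rangle_n\le V$, then $\mathbb P(\max_t|M_t|\ge x)\le2\exp\{-x^2/(2V+2bx)\}$. Bernstein's inequality gives the same bound for a centered Poisson sum with terms bounded by $b$ and variance at most $V$.
- *Azuma.* If $a_t$ is predictable, $\sum_ta_t^2\le V$ and $|\varepsilon_t|\le\tau$, then $\mathbb P(|\sum_ta_t\varepsilon_t|\ge x)\le2\exp\{-x^2/(2\tau^2V)\}$.
- *Burkholder* (Hall & Heyde, 1980, Theorem 2.11). For $r\ge2$, $\mathbb E|M_n|^r\le C_r(\mathbb E\langle M\rangle_n^{r/2}+\mathbb E\max_t|M_t-M_{t-1}|^r)$.

*Reduction to bounded errors.* Let $\tau=\log n$, and let $b_t$ be the conditional mean of $\varepsilon_t\mathbf 1\{|\varepsilon_t|\le\tau\}$ given $\mathcal G_t$. Using independent randomness, replace this truncated error by $-\tau\operatorname{sign}(b_t)$ with probability $|b_t|/(\tau+|b_t|)$. The result has conditional mean zero and conditional variance at most $2\sigma^2$. By Assumption 1, it differs from $\varepsilon_t$ with negligible probability. In the upper bounds of Theorems 3 and 4 we may therefore assume $|\varepsilon_t|\le\log n$.

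**Lemma 3.** Let Assumptions 1–3 hold, fix $\xi\in(0,\frac12)$, and put $\Gamma(x)=(1+x)_++x_+^2/2$. There is $\zeta\in(0,1)$, depending only on $\xi$, $\sigma$ and $p$, with the following property.

Let $v_{a,t}$, $a\in\mathcal A$, be predictable weights with $|\mathcal A|\le n$. Suppose that, surely, $\max_{a,t}|v_{a,t}|$ is polynomially small, $\sum_tv_{a,t}^2\le\zeta\log n$ for each $a$, and at most $C$ weights are nonzero at each time. Reject when
$$\min_{\theta\in\Theta_n}\hat T_n^{\rm prod}(\theta)>2n^\xi|\mathcal A|^{1/2}.$$

(a) The size of this test tends to zero.

(b) Suppose that deterministic numbers $x_a(\theta)\in[-\infty,\infty)$ satisfy $\sum_a(\Gamma(x_a(\theta))-1)>3n^\xi|\mathcal A|^{1/2}$ for all $\theta\in\Theta_n$. Then, up to a uniform $o(1)$, the power is at least the probability that
$$\sum_t\log\big(1+v_{a,t}f_\theta(X_t)\big)\ge x_a(\theta)\quad\text{for all }a\text{ and all }\theta\in\Theta_n .$$

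*Proof*: Fix $\theta$. The product in (5) equals $G_a\mathcal E_{a,n}$, where
$$G_a=\prod_t\big(1+v_{a,t}f(X_t)\big),\qquad\mathcal E_{a,t}=\prod_{i\le t}(1+z_{a,i}),\qquad z_{a,t}=\frac{v_{a,t}\varepsilon_t}{1+v_{a,t}f(X_t)}.$$
For large $n$ all factors are positive and $|z_{a,t}|\le\frac12$. Moreover, $z_{a,t}$ has conditional mean zero and conditional variance at most $8\sigma^2v_{a,t}^2$.

Fix $r>(p+3)/\xi$. For $|z|\le\frac12$ we have $(1+z)^{\pm r}\le1\pm rz+C_rz^2$. So $\mathcal E_{a,t}^{\pm r}\exp(-8C_r\sigma^2\sum_{i\le t}v_{a,i}^2)$ is a supermartingale, and $\mathbb E\mathcal E_{a,n}^{\pm r}\le n$ if $\zeta$ is small. This has two consequences.

First, $\mathbb P(\min_a\mathcal E_{a,n}<1/n)\le n^{2-r}=o(n^{-p})$.

Second, let $\beta_a\in[0,(\log n)^3]$ be deterministic, and put $\mathcal E^*=\max_{a,t}\mathcal E_{a,t}$. By Doob's inequality, $\mathbb E(\mathcal E^*)^r\le Cn^2$. The martingale $\sum_a\beta_a(\mathcal E_{a,t}-1)$ has increments at most $C(\log n)^3\mathcal E^*$ and predictable variation at most $C(\log n)^7|\mathcal A|(\mathcal E^*)^2$. The inequalities of Burkholder and Markov give
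$$\mathbb P\Big(\Big|\sum_a\beta_a(\mathcal E_{a,n}-1)\Big|>n^\xi|\mathcal A|^{1/2}\Big)\le C(\log n)^{4r}n^{2-r\xi}=o(n^{-p}).$$

For (a), choose $\theta\in\Theta_n$ with $\|f_\theta\|_\infty\le1/n$. Then $G_a\le\exp\sqrt{(\log n)/n}$. The last display with $\beta_a=1$, together with $|\mathcal A|\le n$, shows that $\hat T_n^{\rm prod}(\theta)\le2n^\xi|\mathcal A|^{1/2}$ with probability tending to one.

For (b), work on the event that $G_a\ge e^{x_a}$ for all $a$. If some $x_a\ge3\log n$, then by the first consequence one product is at least $n^2$, and the statistic exceeds its threshold. Otherwise take $\beta_a=\Gamma(x_a)\le e^{x_a}$ in the second consequence, which gives
$$\hat T_n^{\rm prod}(\theta)\ge\sum_a\big(\Gamma(x_a)-1\big)-n^\xi|\mathcal A|^{1/2}>2n^\xi|\mathcal A|^{1/2}.$$
In either case the exceptional probability is $o(n^{-p})$. A union bound over $\Theta_n$ completes the proof. □

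### B.3 Results on Priors

The lower bounds use the *binary model*
$$Y_t=\mathcal M_{\theta_0}(X_t)+\sigma y_t/4,\qquad y_t\in\{\pm1\},\qquad\mathbb E(y_t\mid\mathcal G_t)=g(X_t),$$
for a fixed $\theta_0\in\Theta$. It satisfies Assumption 1, with $m=\mathcal M_{\theta_0}+\sigma g/4$. Put $\delta=\min(1-c,\frac12)$. Densities with values in $[1-\delta,1+\delta]$ satisfy Assumption 2.

**Lemma 4.** Let $F_\omega=\sum_{b=1}^D\omega_bF_b$, where the $F_b$ are orthogonal with equal nonzero norms and the $\omega_b$ are independent uniform signs. Suppose $|F_\omega|\le1$, and put $r=\|F_\omega\|$.

(a) For each fixed $G\in L^2(\nu)$, $\mathbb P(\|F_\omega-G\|\le r/2)\le e^{-D/18}$.

(b) In the i.i.d. binary model with $X_t\sim\nu$, the $\chi^2$ divergence of the mixture over $g=F_\omega$ from the law with $g=0$ is at most $\exp\{n^2r^4/(2D)\}-1$.

*Proof*: The event in (a) forces $\|G\|\le3r/2$ and $\langle G,F_\omega\rangle\ge r^2/2$. Since $\sum_b\langle G,F_b\rangle^2\le\|G\|^2r^2/D$, Hoeffding's inequality gives the bound. In (b), with an independent copy $\omega'$, the second moment of the likelihood ratio is
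$$\mathbb E\big(1+\langle F_\omega,F_{\omega'}\rangle\big)^n\le\cosh(nr^2/D)^D\le\exp\{n^2r^4/(2D)\}.\qquad\square$$

*The bump prior.* Tile the slab $\{x_1\le1/4\}$ by dyadic cubes $Q_b$ of side $h$, with $h^s\asymp\rho_n$. In the lower bounds, $D$ denotes their number and $N=nh^d$. Let $\Psi\not\equiv0$ be smooth, with $0\le\Psi\le1$ and support in the interior of the left half of the unit cube. Let $\Psi_b$ be its copy rescaled to $Q_b$, and put
$$F_\omega=\varrho\sum_b\omega_b\Psi_b,\qquad\varrho=a_0h^s .$$
For small $a_0$, the choice $g=F_\omega$ gives $m\in C^s(L)$. Lemma 4(a) and a union bound over $\Theta_n$ show that, with prior probability tending to one,
$$\inf_{\theta\in\Theta}\|m-\mathcal M_\theta\|\ge a_0\rho_n/C .\tag{12}$$
The same holds if a function of supremum norm $o(\rho_n)$ is added to $g$.
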